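# Current Status Regression: An Elementary Proof of Efficiency

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Murphy, van der Vaart and Wellner that the penalized maximum likelihood estimator of the slope in current status regression is asymptotically efficient. A Gaussian integral and a cosine series replace the empirical process theory of the original proof. The Donsker hypothesis of the theorem is not needed, and two square integrable derivatives suffice in place of three continuous ones.

*Key words:* current status data, penalized likelihood, semiparametric efficiency, method of mixtures.

*AMS Subject Classification:* 62G20, 62F12, 62N02.

## 1. Introduction

Let $Y=\theta Z+\varepsilon$, where the error $\varepsilon$ has an unknown distribution function $F$. Suppose that the response is only compared with a censoring variable $C$, so that an observation is $X=(\Delta,Z,C)$ with $\Delta=\mathbf 1\{Y\le C\}$. The error is independent of $(C,Z)$. Given $(C,Z)$, the indicator $\Delta$ is then a Bernoulli variable with mean $F(U_\theta)$, where $U_\theta=C-\theta Z$. The likelihood of one observation is
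$$
p_{\theta,F}(X)=F(U_\theta)^{\Delta}\bigl(1-F(U_\theta)\bigr)^{1-\Delta}.
$$
We observe $n$ independent copies of $X$, generated under $(\theta_0,F_0)$.

Murphy, van der Vaart and Wellner [13, Theorem 3.2] showed that maximizing the likelihood with a roughness penalty on $F$ gives an efficient estimator of $\theta_0$. We prove their theorem from first principles, for the same estimator and the same range of data-dependent smoothing parameters, under weaker hypotheses.

## 2. History and Related Work

Econometricians know this model as the binary choice model. Cosslett [2] found its information bound, and Klein and Spady [7] attained the bound with a kernel method. Groeneboom and Hendrickx [6] construct $\sqrt n$-consistent and nearly efficient estimators from truncated score equations.

The proof in [13] has two stages. The first obtains a rate of convergence from the Birman–Solomjak entropy bound, a bracketing maximal inequality and a peeling argument. The second verifies the conditions of a general theorem on efficient score equations. It uses the bracketing central limit theorem, permanence properties of Donsker classes, and a submodel corrected near the boundary by a family of diffeomorphisms.

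Related results also rest on empirical process theory: see Mammen and van de Geer [12], Ma and Kosorok [11], Ding and Nan [4], and, closest to the present problem, Kuchibhotla and Patra [8] on penalized least squares in single index models. Lee, Stoltenberg and Mykland [9] avoid that theory by a contiguity argument, which is designed for estimators in growing parametric models. We know of no earlier elementary proof for the estimator of [13].

Our proof differs from that of [13] in three ways.

1. The log likelihood ratio is bounded above by a quadratic function of $F$. A Gaussian integral bounds the maximum of this quadratic at the sharp order, so entropy bounds, chaining and peeling are not needed.
2. The estimator is perturbed in one fixed direction, which vanishes at the boundary. This removes the Donsker hypothesis and the auxiliary diffeomorphisms, and the penalty need not be differentiated.
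3. The score equation is expanded directly, using a cosine series and a fourth moment. No preliminary rate for $\hat\theta$ is needed.

Several ingredients are borrowed. Perturbing $F$ by composition and proving consistency by compactness are ideas of [13]. Starting from a "basic inequality" is standard; see van de Geer [5]. Keeping a negative quadratic term in the supremum is the offset device of Liang, Rakhlin and Sridharan [10]. The Gaussian integral is the method of mixtures of de la Peña, Klass and Lai [3], in the determinant form used by Abbasi-Yadkori, Pál and Szepesvári [1]; similar determinants are estimated by Seeger, Kakade and Foster [14]. Lemma 5.1 adapts the classical argument for ellipsoids [15, Section 2.13] to a moving index. What we need of these ideas is proved below.

## 3. Estimators

Fix a compact interval $D$, and write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Lebesgue $L_2$-norm and the supremum norm on $D$. Put $J(F)=\|F''\|_2$ if $F$ has an absolutely continuous derivative on $D$, and $J(F)=\infty$ otherwise. Let $\mathcal F$ consist of the nondecreasing maps $F\colon D\to[0,1]$ with $J(F)<\infty$. These are the restrictions to $D$ of the distribution functions with finite penalty.

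Let $P_0$ be the true law of $X$, $\mathbb P_n$ the empirical measure, and $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$. They integrate over $X$ only, with estimators held fixed. The estimator $(\hat\theta,\hat F)$ is any maximizer over $\Theta\times\mathcal F$ of
$$
L_n(\theta,F)-\hat\lambda_n^2J^2(F),\qquad L_n(\theta,F)=\mathbb P_n\log p_{\theta,F}.
$$
As in [13], the smoothing parameter may be random, subject to
$$
\hat\lambda_n^2=o_P(n^{-1/2}),\qquad 1/\hat\lambda_n=O_P(n^{2/5}). \tag{3.1}
$$

Write $U=U_{\theta_0}$, and let $D_0$ be its support. We assume the following.

* **(A1)** $\Theta\subset\mathbb R$ is compact, with $\theta_0$ in its interior. The support $R$ of $(C,Z)$ is compact and has an interior point. For each $\theta\in\Theta$ the support of $U_\theta$ lies in the interior of $D$.
* **(A2)** $U$ has a bounded density.
* **(A3)** $J(F_0)<\infty$, and $f_0=F_0'$ is positive on $D$.
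* **(A4)** $h(u)=\mathrm E(Z\mid U=u)$ has a version with $J(h)<\infty$.

All four are among, or follow from, the hypotheses of [13, Theorem 3.2]. That theorem also asks for three continuous derivatives of $F_0$ and of every function $\mathrm E(Z\mid U_\theta=\cdot\,)$, and that the latter functions form a Donsker class.

By (A1) and (A3), $F_0$ stays away from 0 and 1 on $D_0$. Hence
$$
Q=\frac{\Delta-F_0(U)}{F_0(U)(1-F_0(U))}
$$
is bounded, and $\mathrm E(Q\mid C,Z)=0$. The efficient score [13, (6.3)] and the efficient information are
$$
\tilde\ell=-(Z-h(U))f_0(U)\,Q,\qquad
\tilde I=P_0\tilde\ell^{\,2}=P_0\,\frac{(Z-h(U))^2f_0(U)^2}{F_0(U)(1-F_0(U))}.
$$
We have $\tilde I>0$. Otherwise $z=h(c-\theta_0z)$ throughout $R$, which fails on moving an interior point $(c,z)$ in the direction $(\theta_0,1)$.

**Theorem 3.1.** *Under* (3.1) *and* (A1)–(A4),
$$
\sqrt n(\hat\theta-\theta_0)=\tilde I^{-1}\mathbb G_n\tilde\ell+o_P(1).
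$$
*In particular, $\sqrt n(\hat\theta-\theta_0)$ converges in distribution to $N(0,\tilde I^{-1})$.*

The next theorem is the first half of the proof. Put $g_{\theta,F}=F(U_\theta)-F_0(U)$ and $\hat g=g_{\hat\theta,\hat F}$.

**Theorem 3.2.** *Under the same conditions:*

(i) $J(\hat F)=O_P(1)$ *and* $\mathbb P_n\hat g^2=O_P(\hat\lambda_n^2)$;

(ii) $|\hat\theta-\theta_0|+\sup_{D_0}\bigl(|\hat F-F_0|+|\hat F'-f_0|\bigr)=o_P(1)$.

We prove Theorem 3.2 in Section 4 and Theorem 3.1 in Section 5. Besides basic analysis, the law of large numbers and the central limit theorem, we use two classical inequalities.

* *Hoeffding's lemma:* if $\mathrm E\xi=0$ and $|\xi|\le q$, then $\mathrm Ee^{t\xi}\le e^{t^2q^2/2}$ for all real $t$.
* *Hadamard's inequality:* the determinant of a positive definite matrix is at most the product of its diagonal entries.

The symbol $\lesssim$ hides constants that depend only on $P_0$, $F_0$, $h$, $\Theta$ and $D$. We take $D=[0,\pi]$. This is achieved by a change $(C,Z)\mapsto(aC+b,aZ)$ with $a>0$, which preserves $\theta$ and $\tilde\ell$ and multiplies $J$ by a constant.

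For $F\in\mathcal F$ the derivative $F'$ takes a value in $[0,1/\pi]$, by the mean value theorem. With the Cauchy–Schwarz inequality this gives
$$
|F'(u)-F'(v)|\le J(F)|u-v|^{1/2},\qquad \|F'\|_\infty\lesssim 1+J(F). \tag{3.2}
$$
By the Arzelà–Ascoli theorem and weak lower semicontinuity of $\|\cdot\|_2$, the set $\mathcal F_M=\{F\in\mathcal F:J(F)\le M\}$ is therefore compact in $C^1(D)$. In particular, maximizers exist when $\hat\lambda_n>0$: the criterion is upper semicontinuous, and $L_n\le0$ confines a maximizing sequence to some $\Theta\times\mathcal F_M$.

## 4. Proof of Theorem 3.2

### 4.1. Proof of Theorem 3.2 (i)

The second derivative of the logarithm is at most $-1$ on $(0,1]$, so Taylor's formula gives
$$
\log p_{\theta,F}-\log p_{\theta_0,F_0}\le Qg_{\theta,F}-\tfrac12g_{\theta,F}^2 .
$$
For any real function $F$ on $D$, define
$$
S(\theta,F)=n\,\mathbb P_n\bigl(Qg_{\theta,F}-\tfrac14g_{\theta,F}^2\bigr).
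$$
Comparing the penalized likelihood at $(\hat\theta,\hat F)$ and at $(\theta_0,F_0)$, we obtain
$$
\hat\lambda_n^2J^2(\hat F)+\tfrac14\mathbb P_n\hat g^2\le\hat\lambda_n^2J^2(F_0)+n^{-1}S(\hat\theta,\hat F). \tag{4.1}
$$

**Lemma 4.1.** *For every $\eta>0$ there is a constant $K$ such that, with probability tending to one,*
$$
S(\theta,F)\le n^{1/5}\bigl(\eta J^2(F)+K\bigr)\qquad\text{for all }(\theta,F)\in\Theta\times\mathcal F .
$$

*Proof.* We condition on all the $(C_i,Z_i)$ and write $m=n^{1/5}$. Let $|Q|\le q$ and $\kappa=1/(2q^2)$. By independence and Hoeffding's lemma,
$$
\mathrm E\,e^{\kappa S(\theta,F)}\le1\qquad\text{for each fixed }\theta\text{ and each real function }F. \tag{4.2}
$$

Let $e_{-1}(u)=1$, $e_0(u)=u/\pi$, and $e_k(u)=k^{-2}\sin ku$ for $k\ge1$. For $\beta\in\mathbb R^{n+2}$ put $F_\beta=\sum_{k=-1}^n\beta_ke_k$ and
$$
T_\theta(\beta)=S(\theta,F_\beta)-\eta m|\beta|^2 .
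$$
This is a quadratic polynomial in $\beta$. Its quadratic part is $-\eta m\,\beta^{\mathsf T}H\beta$, where
$$
H=\mathrm{Id}+\frac{m^4}{4\eta}\Bigl(\mathbb P_n\,e_j(U_\theta)e_k(U_\theta)\Bigr)_{j,k=-1}^{n}
$$
is nonrandom under our conditioning. Completing the square gives
$$
\int e^{\kappa T_\theta(\beta)}\,d\beta
=e^{\kappa\max T_\theta}\,(\det H)^{-1/2}\int e^{-\kappa\eta m|\beta|^2}\,d\beta .
$$
By (4.2) and Fubini's theorem, the mean of the left side is at most the integral on the right. Thus
$$
\mathrm E\,e^{\kappa\max T_\theta}\le(\det H)^{1/2}.
$$
Hadamard's inequality yields
$$
\log\det H\le2\log\Bigl(1+\frac{m^4}{4\eta}\Bigr)+\sum_{k\ge1}\log\Bigl(1+\frac{m^4}{4\eta k^4}\Bigr)\le K_1m
$$
for a constant $K_1=K_1(\eta)>0$, because the sum is at most $m\int_0^\infty\log\bigl(1+(4\eta x^4)^{-1}\bigr)\,dx$.

Let $\Theta_n\subset\Theta$ be a $1/n$-net with $O(n)$ points. By Markov's inequality, outside an event of probability $O(ne^{-K_1m/2})=o(1)$,
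$$
S(\theta,F_\beta)\le\eta m|\beta|^2+K_1m/\kappa\qquad\text{for all }\theta\in\Theta_n,\ \beta\in\mathbb R^{n+2}. \tag{4.3}
$$

Now take any $(\theta,F)\in\Theta\times\mathcal F$. Subtract from $F$ its chord over $[0,\pi]$ and expand the remainder in a sine series. This gives $F=\sum_{k\ge-1}\beta_ke_k$ with $\beta_{-1},\beta_0\in[0,1]$. Two integrations by parts and Parseval's identity give $\sum_{k\ge1}\beta_k^2=\frac2\pi J^2(F)$.

Truncate the series at $k=n$ and move $\theta$ to a nearest point of $\Theta_n$. By Cauchy–Schwarz and (3.2), this changes $g_{\theta,F}$ uniformly by $\lesssim(1+J(F))/n$. Since $|g_{\theta,F}|\le1$, it changes $S$ by $\lesssim1+J^2(F)$. So (4.3) implies
$$
S(\theta,F)\le\eta m\bigl(2+\tfrac2\pi J^2(F)\bigr)+K_1m/\kappa+K_2\bigl(1+J^2(F)\bigr)
$$
for a constant $K_2$. As $2/\pi<1$ and $m\to\infty$, the lemma follows. □

By (3.1), choosing $\eta$ small makes the probability of $\hat\lambda_n^2\ge2\eta n^{-4/5}$ as close to one as we wish, for all large $n$. On the intersection of this event with that of the lemma, (4.1) gives
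$$
\tfrac12\hat\lambda_n^2J^2(\hat F)+\tfrac14\mathbb P_n\hat g^2\le\hat\lambda_n^2\bigl(J^2(F_0)+K/(2\eta)\bigr).
$$
This proves (i).

### 4.2. Consistency

The map $(\theta,F)\mapsto g_{\theta,F}^2$ is continuous from the compact set $\Theta\times\mathcal F_M$ into $C(R)$. Its image can be approximated uniformly by finite sets, so the law of large numbers holds uniformly over it. Since $M$ is arbitrary, (i) gives $P_0\hat g^2=o_P(1)$.

Suppose that $P_0g_{\theta,F}^2=0$ for some $(\theta,F)\in\Theta\times\mathcal F_M$. Then $F(c-\theta z)=F_0(c-\theta_0z)$ on $R$. Differentiating at an interior point in the direction $(\theta,1)$ gives $0=(\theta-\theta_0)f_0(c-\theta_0z)$. Hence $\theta=\theta_0$, and $F=F_0$ on $D_0$. By (A2) the set $D_0$ has no isolated points, so also $F'=f_0$ on $D_0$.

Thus the distance in (ii), a continuous function on $\Theta\times\mathcal F_M$, vanishes wherever $P_0g^2_{\theta,F}$ does. By compactness, $P_0g^2_{\theta,F}$ is bounded away from zero on the subset where that distance is at least a given positive number. Since $P_0\hat g^2=o_P(1)$ and $J(\hat F)=O_P(1)$, assertion (ii) follows. □

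## 5. Proof of Theorem 3.1

We derive an approximate score equation, and then treat its centred part and its mean separately.

### 5.1. Score function

Multiply $h$ by a smooth function that equals 1 on $D_0$ and 0 at the endpoints of $D$. This gives another version of $h$ satisfying (A4), now with $h(0)=h(\pi)=0$. With $\gamma=\frac12\min_{D_0}F_0(1-F_0)$, define
$$
a_F=\frac{F'}{\max\{F(1-F),\gamma\}},\qquad
\psi_{\theta,F}=\bigl(Z-h(U_\theta)\bigr)\,a_F(U_\theta)\,\bigl(F(U_\theta)-\Delta\bigr).
$$
Then $\psi_{\theta_0,F_0}=\tilde\ell$. We abbreviate
$$
\hat\tau=\hat\theta-\theta_0,\quad \hat U=U_{\hat\theta},\quad \hat a=a_{\hat F},\quad a_0=a_{F_0},\quad \hat\psi=\psi_{\hat\theta,\hat F}.
$$

Let $B=\max_R|z|$, and let $\hat D$ be the set of points of $D$ within distance $B|\hat\tau|$ of $D_0$. For $(C,Z)\in R$ it contains the segment between $U$ and $\hat U$. The function $\hat a$ is absolutely continuous, with $|\hat a'|\le|\hat F''|/\gamma+(\hat F')^2/\gamma^2$ almost everywhere. Theorem 3.2 and (3.2) therefore give
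$$
\sup_{\hat D}\bigl(|\hat F-F_0|+|\hat F'-f_0|+|\hat a-a_0|\bigr)=o_P(1),\qquad
\|\hat a\|_\infty+\|\hat a'\|_2=O_P(1). \tag{5.1}
$$

### 5.2. Least favorable submodel

For small $|t|$ the map $\phi_t(u)=u+th(u)$ is an increasing bijection of $D$. We have
$$
(\hat F\circ\phi_t)''=(\hat F''\circ\phi_t)(\phi_t')^2+t\,(\hat F'\circ\phi_t)\,h'' .
$$
A change of variables in the first term shows that
$$
J(\hat F\circ\phi_t)\le\bigl(1+|t|\,\|h'\|_\infty\bigr)^{3/2}J(\hat F)+|t|\,\|\hat F'\|_\infty J(h).
$$
In particular, $\hat F\circ\phi_t\in\mathcal F$.

With probability tending to one, $\hat\theta$ is interior to $\Theta$ and $\hat F(1-\hat F)>\gamma$ on $\hat D$. On this event, the maximizing property and (3.2) give, for small $t$ of either sign,
$$
L_n(\hat\theta+t,\hat F\circ\phi_t)-L_n(\hat\theta,\hat F)
\le\hat\lambda_n^2\bigl(J^2(\hat F\circ\phi_t)-J^2(\hat F)\bigr)
\lesssim|t|\,\hat\lambda_n^2\bigl(1+J^2(\hat F)\bigr).
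$$
The derivative of $\hat F\circ\phi_t(\hat U-tZ)$ at $t=0$ is $-(Z-h(\hat U))\hat F'(\hat U)$. So the left side has derivative $\mathbb P_n\hat\psi$ at $t=0$. Letting $t\to0$ from both sides and using (3.1), we find
$$
|\mathbb P_n\hat\psi|\lesssim\hat\lambda_n^2\bigl(1+J^2(\hat F)\bigr)=o_P(n^{-1/2}). \tag{5.2}
$$

### 5.3. The centred score

**Lemma 5.1.** *Let $w$ be a bounded measurable function of $X$. Let $r$ be a fixed and $\hat r$ a random absolutely continuous function on $D$, with $\|r'\|_2<\infty$, $\|\hat r'\|_2=O_P(1)$ and $\sup_{\hat D}|\hat r-r|=o_P(1)$. Then*
$$
\mathbb G_n\bigl[w\,\hat r(\hat U)-w\,r(U)\bigr]=o_P(1).
$$

*Proof.* Truncating $\hat r-r$ at the levels $\pm\sup_{\hat D}|\hat r-r|$ leaves $\hat r(\hat U)$ unchanged and does not increase $\|(\hat r-r)'\|_2$. So we may assume that $\|\hat r-r\|_\infty=o_P(1)$.

Put $W_k(\theta)=\mathbb G_n[w\cos kU_\theta]$ for $\theta\in\mathbb R$. If $|f|\le b$, then expanding the fourth power gives $\mathrm E(\mathbb G_nf)^4\le3(2b)^4$. Hence $\mathrm EW_k(\theta)^4\lesssim1$ and $\mathrm EW_k'(\theta)^4\lesssim k^4$, with constants that may now depend on $w$. By the fundamental theorem of calculus and Hölder's inequality, for every $\eta>0$,
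$$
\mathrm E\sup_{|\theta-\theta_0|\le\eta}|W_k(\theta)-W_k(\theta_0)|^4
\le4\int_{\theta_0-\eta}^{\theta_0+\eta}\mathrm E\,|W_k(s)-W_k(\theta_0)|^3|W_k'(s)|\,ds\lesssim k\eta .
$$
Taking $\eta$ small shows that $W_k(\hat\theta)-W_k(\theta_0)=o_P(1)$ for each $k$. Taking $\eta=\operatorname{diam}\Theta$ shows that $\mathrm E\sup_\Theta W_k^2\lesssim k^{1/2}$ for $k\ge1$.

Expand $r(u)=\sum_{k\ge0}\alpha_k\cos ku$. Integration by parts and Parseval's identity give $\sum k^2\alpha_k^2=\frac2\pi\|r'\|_2^2$, so the series converges uniformly. The same holds for $\hat r$, with coefficients $\hat\alpha_k=\alpha_k+o_P(1)$. The quantity in the lemma equals
$$
\sum_{k\ge0}\bigl(\hat\alpha_kW_k(\hat\theta)-\alpha_kW_k(\theta_0)\bigr).
$$
Each term is $o_P(1)$. By Cauchy–Schwarz, the sum over $k>N$ is bounded in absolute value by
$$
\bigl(\|\hat r'\|_2+\|r'\|_2\bigr)\Bigl(\sum_{k>N}k^{-2}\sup_\Theta W_k^2\Bigr)^{1/2}.
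$$
The first factor is $O_P(1)$. The inner sum has mean $\lesssim\sum_{k>N}k^{-3/2}$, uniformly in $n$. Let $n\to\infty$ and then $N\to\infty$. □

Multiplying out, we have
$$
\hat\psi=Z\,(\hat a\hat F)(\hat U)-Z\Delta\,\hat a(\hat U)-(h\hat a\hat F)(\hat U)+\Delta\,(h\hat a)(\hat U).
$$
By (5.1) and (3.2) the lemma applies to each of the four terms. Therefore
$$
\mathbb G_n\hat\psi=\mathbb G_n\tilde\ell+o_P(1). \tag{5.3}
$$

### 5.4. The mean of the score

Put $b_\theta=(Z-h(U_\theta))\,\hat a(U_\theta)$. Since $\mathrm E(\Delta\mid C,Z)=F_0(U)$, we have $P_0\hat\psi=P_0\,b_{\hat\theta}\,(\hat F(\hat U)-F_0(U))$. By the definition of $h$, the function $b_{\theta_0}$ is orthogonal to every bounded function of $U$. Hence
$$
P_0\hat\psi=P_0\,b_{\hat\theta}\bigl(\hat F(\hat U)-\hat F(U)\bigr)+P_0\,(b_{\hat\theta}-b_{\theta_0})\,(\hat F-F_0)(U). \tag{5.4}
$$

By (5.1) and the mean value theorem, uniformly on $R$,
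$$
b_{\hat\theta}=(Z-h(U))a_0(U)+o_P(1),\qquad
\hat F(\hat U)-\hat F(U)=-\hat\tau\bigl(Zf_0(U)+o_P(1)\bigr).
$$
Conditioning on $U$ shows that $P_0\,Z(Z-h(U))a_0(U)f_0(U)=\tilde I$. So the first term of (5.4) is $-\hat\tau(\tilde I+o_P(1))$.

For absolutely continuous $r$, Fubini's theorem and (A2) give
$$
P_0|r(\hat U)-r(U)|\le\int_D|r'(s)|\,P_0\bigl(|U-s|\le B|\hat\tau|\bigr)\,ds\lesssim|\hat\tau|\,\|r'\|_2 .
$$
Applied to $r=\hat a$ and $r=h\hat a$, this yields $P_0|b_{\hat\theta}-b_{\theta_0}|=|\hat\tau|\,O_P(1)$. Since $\sup_{D_0}|\hat F-F_0|=o_P(1)$, the second term of (5.4) is $\hat\tau\,o_P(1)$.

Thus $P_0\hat\psi=-\hat\tau(\tilde I+o_P(1))$. Together with (5.2) and (5.3), this gives
$$
o_P(1)=\sqrt n\,\mathbb P_n\hat\psi=\mathbb G_n\tilde\ell+o_P(1)-\sqrt n\,\hat\tau\,\bigl(\tilde I+o_P(1)\bigr).
$$
Since $\tilde I>0$, and $\mathbb G_n\tilde\ell$ converges in distribution to $N(0,\tilde I)$ by the central limit theorem, Theorem 3.1 follows. □
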